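\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Clm}{Claim}
\newtheorem{Asu}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\n}{\mathbf n}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eA}{\epsilon_{\mathrm A}}

\title{Which Geometries Scale?\\ A Complexity Dichotomy for Gradient-Based Architecture Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based neural architecture search (NAS) runs one copy of an optimizer on each of the $E$ edges of a network, with each copy choosing among $K$ operations. Existing theory credits exponentiated gradient (EG) with a speedup of up to a factor $K$ over the usual softmax parameterization. We show that the choice of geometry decides whether search takes polynomial time at all, even for smooth convex objectives and a uniform initialization. Among all smooth parameterizations $\theta_o\propto\psi(z_o)$ of at most exponential growth, gradient flow is polynomial for every $K$ if and only if it is exactly EG. Among regular preconditioners within a constant factor of mirror descent on a polytope, a condition at the boundary separates those that are polynomial from those that need $2^{\Omega(E)}$ steps. For the softmax, gradient descent, momentum, and Adam can need $\exp((K-1)^{E-o(E)})$ steps to reach a constant accuracy that EG reaches in $O(E\log K)$. All three lower bounds follow from one construction, which compounds a small asymmetry in how an optimizer discards and recovers an operation.
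\end{abstract}

\section{Introduction}\label{sec:intro}

Weight-sharing methods for NAS relax a choice of one operation per edge into a continuous problem over a product of simplices. DARTS \citep{liu19} and most of its successors represent each simplex by softmax logits, which they train with a standard optimizer. \citet{li21gaea} asked whether the parameterization and the algorithm can be designed together to do better. Their method, GAEA, keeps the parameters on the simplex and updates them by exponentiated gradient. They proved a stationarity guarantee that improves on the one for SGD by up to the number of operations, and suggested that new search spaces will need a similar attention to geometry.

That argument compares two upper bounds, each in its own measure of stationarity. It leaves open whether the softmax is really slower, whether another parameterization would serve as well as EG, and what property a geometry for a new search space must have. We answer these questions in the worst case, using convex objectives so that all methods can be judged by their suboptimality. The decisive parameter turns out to be the number of edges. Our contributions are as follows:
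\begin{enumerate}[leftmargin=*]
\item We classify the smooth replacements for the softmax. For $K\ge10$, gradient flow through $\theta_o=\psi(z_o)/\sum_{o'}\psi(z_{o'})$ either coincides with EG or is not polynomial (Theorem~\ref{thm:link}). Normalized sigmoids, normalized softpluses, and escort transforms of every degree above two all need time $2^{\Omega(E)}$.
\item We give a necessary and sufficient design rule for preconditioners comparable to mirror descent on a polytope. Such a method is polynomial if its \emph{boundary rate} is constant on each facet, and needs $2^{\Omega(E)}$ steps otherwise (Theorem~\ref{thm:precond}). The rule admits many methods that are not mirror descent, and excludes some that are arbitrarily close to it.
\item We show that the softmax with gradient descent, momentum, or Adam can take doubly exponential time (Theorem~\ref{thm:softmax}). The bound is exponential in a power of the number $K^E$ of architectures.
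\end{enumerate}

\textbf{Related Work.} The closest lower bound is that of \citet{li21softmax}, who showed that softmax policy gradient can need a number of steps doubly exponential in the effective horizon of a Markov decision process. We share their idea of a chain in which each stage takes longer than the last. Their objective is nonconvex, and on nonconvex objectives EG can itself take exponential time \citep{anagnostides26}. Convexity is what makes a dichotomy possible. Slow escape from an unfavorable initialization is known for the softmax \citep{mei20} and for mirror descent \citep{chen24}; the former work proposed the escort transform as a remedy.

A second line of work asks when a gradient flow \emph{is} a mirror flow. \citet{alvarez04} characterize Hessian metrics by the existence of Bregman-type Lyapunov functions, \citet{amid20} obtain EG from a squared parameterization, and \citet{li22} treat commuting parameterizations. Other flows are mirror flows up to a change of time \citep{kainth22,vega26}. These results supply convergence proofs, but do not imply that the remaining flows are slow. We show that a change of time, harmless on one edge, can be fatal when each edge has its own. Our hard functions adapt the max-type chains of \citet{nemirovski83}, smoothed as in \citet{nesterov05}. Our analysis of a single edge uses the potential argument of \citet{hart01} and \citet{cesa03}.

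\section{The Edge-Wise Optimization Problem}\label{sec:setup}

Let $\X$ be the relaxed set of decisions on one edge, usually the simplex $\Delta_K$, so that the architecture parameters are $\theta=(\theta_1,\dots,\theta_E)\in\X^E$. An \emph{edge optimizer} is a deterministic rule that starts at a fixed point $\theta^0\in\X$ and moves in response to the gradients it receives, in discrete or continuous time. To minimize $f:\X^E\to\R$ we run one copy on each edge $e$ and feed it $\nabla_ef(\theta)$. Throughout, $c$, $C$, and $O(\cdot)$ denote constants that may depend on $\X$ and the optimizer but not on $E$.

Let $\F(E,L)$ be the set of convex functions on $\X^E$ whose gradient is $L$-Lipschitz in the Euclidean norm and satisfies $\sum_e\|\nabla_ef\|_2\le1$. Up to an additive constant, these functions satisfy the assumptions of \citet{li21gaea} for every value of their weak-convexity parameter. We omit the shared weights, since adding a function of the weights alone does not affect our lower bounds.

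\begin{Def}\label{def:poly}
An edge optimizer is {\bf polynomial} if, for all $f\in\F(E,L)$ and $\varepsilon>0$, it reaches $f(\theta)-\min f\le\varepsilon$ in time polynomial in $E$, $L$, and $1/\varepsilon$, using a step-size chosen from these quantities. It {\bf stalls for time $T(E)$} if there are constants $\varepsilon,C>0$ such that for every large $E$ some $f\in\F(E,CE)$ has
$$f(\theta(t))-\min f\ge\varepsilon\qquad\text{for all }t\le T(E).$$
In discrete time we require the same $f$ to work for every admissible step-size schedule fixed in advance.
\end{Def}

Our baseline is EG, which updates $\theta_e\propto\theta_e\odot\exp(-\eta\nabla_ef)$ from the uniform point. By the standard analysis of mirror descent \citep{beck03}, the best of its first $T$ iterates has error at most $E\log K/(\eta T)+\eta/2$ on $\F(E,L)$. So EG solves every instance in this paper that is posed over simplices in $O(E\log K/\varepsilon^2)$ steps. Given a gradient $g$ on one edge, write
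$$r_o=g_o-\langle g,\theta\rangle$$
for the disadvantage of operation $o$. The continuous-time form of EG is $\dot\theta_o=-c\,\theta_or_o$, and its error at time $t$ is at most $E\log K/(ct)$.

\section{Which Geometries Are Efficient?}\label{sec:results}

\subsection{Parameterizations: Only Exponentiated Gradient}

We start with the most common design, in which unconstrained logits $z\in\R^K$ pass through a \emph{link} $\psi$ and are then normalized. Gradient flow on the logits of one edge is
\begin{equation}\label{eq:link}
\theta_o=\frac{\psi(z_o)}Z,\qquad Z=\sum_{o=1}^K\psi(z_o),\qquad\dot z_o=-\frac{\psi'(z_o)\,r_o}Z,\qquad z(0)=0.
\end{equation}
Any other initialization with equal logits is covered by translating $\psi$.

\begin{Asu}\label{asu:link}
The link $\psi:\R\to[0,\infty)$ has a locally Lipschitz derivative, $\psi(0)>0$, $\psi'(0)>0$, and $\psi'\le C(1+\psi)$ on $[0,\infty)$.
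\end{Asu}

For an explicit rate we use a growth condition, stated in Definition~\ref{def:moderate}, and call the links that satisfy it \emph{moderate}. They include the exponential, the sigmoid, the softplus, and the escort links $|1+z|^p$ with $p\ge2$.

\begin{Thm}\label{thm:link}
Let $K\ge10$. Under Assumption~\ref{asu:link}, exactly one of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sqrt\psi$ is affine on the reachable logits, and \eqref{eq:link} is the EG flow $\dot\theta_o=-c\,\theta_or_o$.
\item The flow \eqref{eq:link} is not polynomial. If $\psi$ is moderate, it stalls for time $2^{cE}$.
\end{enumerate}
\end{Thm}

The proof needs only $K\ge4$ for a class of links that contains the escort family. The failure cannot be seen on a single edge, where every moderate link is polynomial for fixed $K$ (Appendix~\ref{app:link}). There, \eqref{eq:link} is a no-regret method run on the clock $dt/Z$. With many edges these clocks disagree, and only the square link keeps $Z$ constant.

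\subsection{Preconditioners: A Condition at the Boundary}

Next we consider methods that act on $\theta$ directly, over more general domains. Let $\X=\{\theta:x_i(\theta)\ge0,\ i=1,\dots,m\}$ be a polytope, viewed inside its affine hull, where each $x_i$ is affine with gradient $\n_i$ and defines a facet $F_i$. Fix a nondecreasing Lipschitz function $\omega$ with $\omega(0)=0$ and $\omega(x)\ge cx^2$ on the range of the $x_i$. The usual distance-generating functions $\phi$ on $\X$ have Hessians
$$\nabla^2\phi(\theta)=\sum_{i=1}^m\frac{\n_i\n_i^\top}{\omega(x_i(\theta))}.$$
Here $\omega(x)=x$ gives the entropy, $\omega(x)=x^2$ the log-barrier, and the powers in between the Tsallis entropies. Starting from any interior point $\theta^0$, we study the update
\begin{equation}\label{eq:precond}
\theta_e\gets\theta_e-\eta_tP(\theta_e)\nabla_ef(\theta),\qquad0<\eta_t\le\eta_0,
\end{equation}
where $\eta_0\le1$ is a small constant, depending on $P$, that keeps the iterates in the interior.

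\begin{Asu}\label{asu:precond}
The symmetric matrices $P(\theta)$ satisfy the following on the interior of $\X$:
\begin{enumerate}[leftmargin=*]
\item {\bf comparability:} $c(\nabla^2\phi)^{-1}\preceq P\preceq C(\nabla^2\phi)^{-1}$.
\item {\bf regularity:} each vector field $V_i=P\n_i/\omega(x_i)$ is Lipschitz, and so extends to all of $\X$.
\end{enumerate}
\end{Asu}

We call $\chi_i=\langle\n_i,V_i\rangle$ the \emph{boundary rate} of facet $i$. In the entropic case, it is the speed at which a unit gradient changes the logarithm of a nearly discarded weight.

\begin{Thm}\label{thm:precond}
Under Assumption~\ref{asu:precond}, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If each $\chi_i$ is constant on $F_i$, then \eqref{eq:precond} is polynomial. For $\varepsilon\le1$ and $\eta=c\min\{\varepsilon,1/L\}$, its last iterate has error at most $\varepsilon$ after $O(E(L+1/\varepsilon)/\varepsilon^2)$ steps.
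\item Otherwise \eqref{eq:precond} stalls for $2^{cE}$ steps.
\end{enumerate}
\end{Thm}

As an example, take the simplex with $K\ge3$ and $P=k(\theta)(\diag\theta-\theta\theta^\top)$ for a positive Lipschitz function $k$. This is linearized EG with a step-size that each edge adapts to its own state. Here $\chi_i=k$ on $F_i$, so the method is polynomial if and only if $k$ is constant on the boundary of the simplex. It may vary freely in the interior, but the choice $k=1+0.01\|\theta\|_2^2$ is exponentially slow. For $\omega(x)=x$, the condition in (a) has the same form as the boundary conditions for toric metrics \citep{apostolov04}.

\subsection{The Softmax: A Doubly Exponential Gap}

Finally we turn to the softmax with the optimizers used in practice. Let $G_t=\theta(t)\odot r(t)$ be the gradient with respect to the logits of one edge, and consider
\begin{equation}\label{eq:adam}
m_t=\nu m_{t-1}+(1-\nu)G_t,\qquad z_{t+1}=z_t-\eta_t\frac{m_t}{\eA+\sqrt{v_t}},\qquad m_{-1}=z_0=0,
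\end{equation}
with $\nu\in[0,1)$, $\eA>0$, and $0<\eta_t\le\bar\eta$. Each coordinate of $v_t$ is computed by the same rule from the history of that coordinate, and satisfies $0\le v_{t,o}\le\max_{s\le t}G_{s,o}^2$. This covers Adam \citep{kingma15}, whose bias correction of $m_t$ can be absorbed into $\eta_t$. Taking $v_t=0$ and $\eA=1$ gives gradient descent with or without momentum.

\begin{Thm}\label{thm:softmax}
Let $K\ge3$ and $1<\kappa<K-1$. Then \eqref{eq:adam} stalls for $\exp(\kappa^E)$ steps. The accuracy in Definition~\ref{def:poly} can be taken to be $c\min\{1,\eA,(1-\nu)\eA/\bar\eta\}$, where $c$ depends only on $K$ and $\kappa$.
\end{Thm}

For Adam the hard objective is scaled so that its gradients are small relative to $\eA$. We make no claim about $\eA=0$.

\section{Lower Bounds by Amplification}\label{sec:chain}

Suppose an operation is pushed down for some time and then pulled back up with the same force. Mirror descent depends only on the sum of its gradients, so recovery takes as long as the push did. Other optimizers can be made to take longer, by using very weak gradients to rearrange the remaining operations between the two phases. We build an objective in which edge $j+1$ is pushed down for as long as edge $j$ is recovering, so that these delays multiply. Convexity requires the push to be weaker than the pull, and so all of the gain must come from the optimizer.

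To treat all optimizers together, we give time $t$ a weight $h_t\in(0,1]$. This is $1$ for flows and an effective step-size otherwise. In discrete time $\int_0^t$ denotes the sum over steps before $t$. We examine one edge whose input is $\alpha_t\nabla A(\theta)+\beta_t\nabla B(\theta)$ for two functions $A$ and $B$, and call
$$a(t)=\int_0^th\alpha\qquad\text{and}\qquad b(t)=\int_0^th\beta$$
its \emph{doses} of $A$ and $B$.

\begin{Def}\label{def:amp}
Fix constants $0<\mu\le1\le M$. Let $A,B$ be convex functions on $\X$ whose absolute values, gradient norms, and gradient Lipschitz constants are at most $M$. They form a {\bf $\delta$-amplifier} with threshold $s_0\ge3$ and gain $\Phi$ if the following hold for all inputs with $\alpha,\beta\ge0$ and $\alpha+\beta\le1/M$:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\min A=0$, and $A(u)+B(u)\le-\mu$ for some $u\in\X$.
\item Suppose $\beta=0$ before time $t$. If $a(t)\le\mu$ then $A(\theta(t))\ge\mu$. If $a(t)\ge s_0$ then $A(\theta(t))\le M\delta$ and $B(\theta(t))\le M\delta$.
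\item Suppose $\beta=0$ before time $\tau$ and $a(\tau)\ge s\ge s_0$. Then $B(\theta(t))\ge-M\delta$ at every $t\ge\tau$ with $b(t)\le\Phi(s)$.
\end{enumerate}
\end{Def}

We use only the gains $\Phi(s)=\kappa s$ and $\Phi(s)=s^\kappa$ with $\kappa>1$. Property (A3) allows $A$ and $B$ to be interleaved arbitrarily after time $\tau$. This matters because the coupling between edges acts in both directions.

\begin{Thm}\label{thm:amp}
Suppose an edge optimizer has a $\delta$-amplifier for every small $\delta>0$, with $\mu$, $M$, and $\Phi$ independent of $\delta$ and with the same amplifier for all admissible schedules.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Phi(s)=\kappa s$, the optimizer is not polynomial.
\item If $\Phi(s)=\kappa s$ and $s_0\le\delta^{-C}$, it stalls for time $\kappa^{E-o(E)}$.
\item If $\Phi(s)=s^\kappa$ and $s_0\le\delta^{-C}$, it stalls for time $\exp(\kappa^{E-o(E)})$.
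\end{enumerate}
In (b) and (c) the accuracy depends only on $\mu$ and $M$.
\end{Thm}

We prove this in Appendix~\ref{app:chain}. Appendices~\ref{app:link}--\ref{app:softmax} construct the amplifiers behind Theorems~\ref{thm:link}--\ref{thm:softmax} and prove the upper bound in Theorem~\ref{thm:precond}.

\section{Conclusion}

In two broad families of methods we have determined exactly which geometries remain efficient as the search space gains edges. Among normalized parameterizations only EG does. Among regular preconditioners comparable to mirror descent, the efficient ones are those that match it, up to one constant per facet, in how fast they move nearly discarded weights. This gives a test that can be applied when designing a new search space.

Our lower bounds concern worst-case objectives and exact gradients, and Theorem~\ref{thm:link} is stated in continuous time. They do not cover projection, clipping of the logits, or weight decay on the logits, each of which limits how far an operation can be pushed down. DARTS uses such weight decay and GAEA does not, which is consistent with our results. We leave open whether Theorem~\ref{thm:softmax} is tight and how gradient noise changes the picture.

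\appendix

\section{Amplification}\label{app:chain}

We prove Theorem~\ref{thm:amp} by repeatedly turning a hard instance into a harder one.

\begin{Def}
A function $f\in\F(E,L)$ is an {\bf $(E,L,\gamma,T)$-trap} if $\sum_e\|\nabla_ef\|_2\le1-\gamma$ everywhere and the optimizer has $f(\theta(t))-\min f\ge\gamma$ whenever $\int_0^th\le T$.
\end{Def}

Since $h\le1$, a trap holds the optimizer for time at least $T$. By (A1) and the first half of (A2), for every $N$,
\begin{equation}\label{eq:base}
\frac1{2MN}\sum_{e=1}^NA(\theta_e)\quad\text{is an }\Big(N,\,1,\,\frac\mu{2M},\,\mu N\Big)\text{-trap.}
\end{equation}

\begin{Clm}\label{clm:chain}
Let $f_0$ be an $(E,L,\gamma,T)$-trap and let $n\ge1$. Set $\delta=\mu/(14Mn)$ and $\zeta=\gamma/(8M)$, and let $A,B$ be a $\delta$-amplifier. If $\zeta T/n\ge s_0$, then there is an
$$\Big(E+n,\quad L+\frac{24}{\gamma\delta},\quad\frac{\mu\gamma}{16M},\quad\frac{\Phi^n(\zeta T/n)}{2\zeta}\Big)\text{-trap},$$
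where $\Phi^n$ is the $n$-fold iterate of $\Phi$.
\end{Clm}

\begin{proof}
Write $\theta'$ for the $E$ old edges and $\theta_1,\dots,\theta_n$ for the new ones. With $\sigma=\zeta M\delta=\gamma\delta/8$ and the convention $A(\theta_{n+1})=0$, define
\begin{align*}
\ell_0&=f_0(\theta')-\min f_0-\frac\gamma2+\frac\zeta n\sum_{j=1}^nA(\theta_j),\\
\ell_j&=\zeta\big(B(\theta_j)+A(\theta_{j+1})\big)-5j\sigma\qquad(1\le j\le n),\\
f&=\max_{\lambda\in\Delta_{n+1}}\ \sum_{j=0}^n\lambda_j\ell_j-\frac\sigma2\|\lambda\|_2^2.
\end{align*}

\emph{Properties of $f$.} The function $f$ is convex and $\max_j\ell_j-\sigma/2\le f\le\max_j\ell_j$. The maximizer $\lambda$ is the Euclidean projection of $\ell/\sigma$ onto the simplex, and $\nabla f=\sum_j\lambda_j\nabla\ell_j$. In particular, $\lambda_i=0$ whenever $\ell_i\le\ell_j-\sigma$ for some $j$. Each $\nabla\ell_j$ is $(L+1)$-Lipschitz and the Jacobian of $\ell$ has squared norm at most $1+(2\zeta M)^2\le2$. Hence $\nabla f$ is $(L+3/\sigma)$-Lipschitz. The sum of the block gradient norms is at most $\max\{1-7\gamma/8,\gamma/4\}\le1-\gamma/16$. Placing $\theta'$ at a minimizer of $f_0$ and every new edge at the point $u$ of (A1) gives $\min f\le-\zeta\mu$.

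New edge $j$ receives an input of the form in Definition~\ref{def:amp}, with $\beta=\zeta\lambda_j$ and $\alpha=\zeta\lambda_0/n+\zeta\lambda_{j-1}$. The last term is absent for $j=1$. Let $s=\zeta T/n$. Let $t_0$ be the first time that $\int_0^th\ge T$, and for $j\ge1$ let $t_j$ be the first time that the $B$-dose of edge $j$ is at least $\Phi^j(s)$. These times may be infinite. We show by induction on $j$ that
\begin{equation}\label{eq:inactive}
\lambda_i=0\text{ for all }i>j\text{ at all times before }t_j.
\end{equation}
In each case we check that if these weights have vanished before some time $t<t_j$, then at time $t$ we have $\ell_i\le\ell_j-2\sigma$ for all $i>j$. In discrete time \eqref{eq:inactive} then follows by induction on $t$. In continuous time it follows by continuity, because the margin exceeds $\sigma$.

\emph{The case $j=0$.} As long as $\lambda_0=1$, the old edges follow their trajectory on $f_0$. So $\ell_0\ge\gamma/2$ before $t_0$, while $\ell_i\le2\zeta M=\gamma/4$ for $i\ge1$. This proves \eqref{eq:inactive}, and shows that every new edge has $A$-dose at least $s$ at time $t_0$.

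\emph{The case $j\ge1$.} We may assume $t_{j-1}<\infty$. Edge $j$ has $\beta=0$ before $t_{j-1}$. Its $A$-dose at that time is at least $\Phi^{j-1}(s)$: for $j=1$ we have just shown this, and for $j\ge2$ it is at least the $B$-dose of edge $j-1$. By (A3) and $A\ge0$,
\begin{equation}\label{eq:level}
\ell_j\ge-(5j+1)\sigma\qquad\text{on }[t_{j-1},t_j).
\end{equation}
If the weights $\lambda_i$ with $i>j$ have vanished so far, then (A2) applies to all edges $i>j$. It gives $\ell_i\le2\sigma-5(j+1)\sigma\le\ell_j-2\sigma$, as required.

By \eqref{eq:level} and the case $j=0$, before $t_n$ we have $f\ge-(5n+2)\sigma\ge-7n\sigma=-\zeta\mu/2$. The error is therefore at least $\zeta\mu/2=\mu\gamma/(16M)$. Finally, the $B$-dose of edge $n$ is at most $\zeta\int_0^th$, so $\int_0^th\le\Phi^n(s)/(2\zeta)$ implies $t<t_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
(a) Let $C_0=16M/\mu$. One application of Claim~\ref{clm:chain} divides $\gamma$ by $C_0$ and multiplies $T$ by $\kappa^n/(2n)$. Fix a large $n$, so that $\kappa^n/(2n)\ge C_0$. Then $\gamma T$ does not decrease, so the hypothesis $\zeta T/n\ge s_0$ persists once it holds. Start from \eqref{eq:base} with $N$ large and apply the claim $k$ times. As $k\to\infty$ we obtain traps with $E=O(k)$, with $L$ and $1/\gamma$ of order at most $C_0^k$, and with $T\ge(\kappa^n/(2n))^k$. As $C_0$ does not depend on $n$, a large enough $n$ violates any given polynomial bound.

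(b, c) Given $E$, let $n_1=\lceil\log^2E\rceil$. Since $s_0\le\delta^{-C}$, we can apply Claim~\ref{clm:chain} with $n=n_1$ to the trap \eqref{eq:base} for some $N$ polynomial in $n_1$. The resulting trap has constant $\gamma$, and its $T\ge\Phi^{n_1}(3)$ exceeds every polynomial in $E$. We can thus apply the claim once more, with $n=E-N-n_1=E-o(E)$. The final trap has $E$ edges, $L=O(E)$, $\gamma=\mu/(2MC_0^2)$, and $T\ge\Phi^n(3)$.
\end{proof}

In the remaining appendices $\theta$ denotes the state of a single edge unless it carries an edge index. We take $\delta$ to be small, and constants do not depend on it.

\section{Parameterizations}\label{app:link}

\subsection{Preliminaries}

Let $I$ be the largest open interval around $0$ on which $\psi'>0$. For $z\in I$ define
$$v=\int_0^z\frac1{\psi'},\qquad H(v)=\int_0^z\frac\psi{\psi'},\qquad\text{so that}\qquad H'(v)=\psi(z),\quad H''(v)=\psi'(z)^2.$$
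The first integral diverges at any finite endpoint of $I$, since $\psi'$ is locally Lipschitz and vanishes there. If $I$ is unbounded below, it also diverges at $-\infty$, by Cauchy--Schwarz and $\int_{-\infty}^0\psi'\le\psi(0)$. So $v$ ranges over an interval $(-\infty,v_+)$, on which $H$ is increasing and strictly convex. Moreover $H(v)\to\infty$ as $v\to v_+$. Indeed, if $I$ is bounded above then $v_+=\infty$, and otherwise $\psi/\psi'\ge c$ on $[0,\infty)$ by Assumption~\ref{asu:link}.

In these coordinates \eqref{eq:link} reads $\dot v_o=-r_o/Z$. Since $\sum_o\theta_or_o=0$, we obtain the conservation law
\begin{equation}\label{eq:conserve}
\sum_oH(v_o)=0.
\end{equation}
In particular $\max_ov_o\ge0$ and $Z\ge\psi(0)$. For $d\ge0$ put
$$F(d)=-H(-d),\qquad R(d)=H^{-1}(KF(d)).$$
By \eqref{eq:conserve}, $\min_ov_o\ge-d$ implies $\max_ov_o\le R(d)$. Hence the flow exists for all time and stays in $I$.

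\begin{Def}\label{def:moderate}
The link is {\bf moderate} if, for some $c>0$ and all large $d$, $R(d)\le d^{1-c}$ and $H'(R(d))\le d^{1/c}$.
\end{Def}

Every link with bounded $F$ is moderate, and the escort links are of this kind. For the exponential, $R<1$ and $H'(R(d))=(1+d)^K$. For the sigmoid and the softplus, $F(d)$, $R(d)$, and $H'(R(d))$ are all $O(\log d)$.

If $\psi$ is bounded between two positive constants on $I$, then $\theta$ stays away from the boundary and the flow fails to minimize a linear function on one edge. Such a link is neither polynomial nor moderate. Otherwise $H'\to0$ at $-\infty$ or $H'\to\infty$ at $v_+$, and in either case $R(d)=o(d)$. We assume this from now on.

Define the doses on the edge's own clock by $\bar a=\int\alpha/Z$ and $\bar b=\int\beta/Z$. Then $|v_o|\le2M(\bar a+\bar b)$, so $\max_ov_o\le\bar R:=R(2M(\bar a+\bar b))$. For all operations $o,o'$ and all $p\in\Delta_K$ we have
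\begin{align}
v_o-v_{o'}&=\int(g_{o'}-g_o)/Z,\label{eq:diff}\\
\int\langle g,\theta-p\rangle/Z&=\langle p,v\rangle\le\bar R,\label{eq:regret}\\
\theta_o(v_{o'}-v_o)&\le\bar R.\label{eq:gap}
\end{align}
The first two follow from $\dot v_o=-r_o/Z$. For the third, convexity gives $H'(v_o)v_o\ge H(v_o)$, so $\langle\theta,v\rangle\ge0$ by \eqref{eq:conserve}. Hence $\sum_o\theta_o(\max v-v_o)\le\bar R$, and every term of this sum is nonnegative.

\subsection{Proof of Theorem~\ref{thm:link}}

By Theorem~\ref{thm:amp}, it suffices to show that unless (a) holds there are amplifiers with linear gain, whose threshold is polynomial in $1/\delta$ when $\psi$ is moderate. Single out an operation $*$ and write $x=\theta_*$. In both cases below we use
$$A=\rho x+\delta^2\|\theta-p\|_2^2$$
for a constant $\rho\in(0,1)$ and a point $p$ with $p_*=0$. The function $B$ will satisfy $B\ge-x$, with $B=-1+O(\delta)$ at the vertex $*$ and $B\le O(\delta)$ within distance $\delta$ of $p$. So (A1) holds at the vertex $*$. The first half of (A2) holds because $|v_o|\le2Ma/\psi(0)$ while $\beta=0$.

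Choose $\bar a_1\ge\delta^{-4}$ such that $R(2My)\le\delta^4y$ for all $y\ge\bar a_1$, and set
$$s_1=K\bar a_1H'(R(2M\bar a_1)),\qquad s_0=s_1/\delta.$$
For moderate links these can be taken polynomial in $1/\delta$. While $\beta=0$, a dose $a=s_1$ suffices to reach $\bar a=\bar a_1$, since $Z\le KH'(\bar R)$. From then on $\bar R\le\delta^4(\bar a+\bar b)$. Also while $\beta=0$, the value $A(\theta)$ is nonincreasing, so \eqref{eq:regret} and convexity give $\bar aA(\theta)\le\bar R$. Therefore
\begin{equation}\label{eq:settled}
A(\theta)\le\delta^4\quad\text{and}\quad\|\theta-p\|_2\le\delta\qquad\text{if }\bar a\ge\bar a_1\text{ and }\beta=0\text{ so far.}
\end{equation}
This proves (A2). It remains to choose $\rho$, $p$, and $B$ so that (A3) holds. Fix $\tau$ as in (A3), and note that $s_1\le\delta a(\tau)$.

\paragraph{Case 1: $F$ is bounded.} Here we need only $K\ge4$. Let $y_o=H(v_o)+F(\infty)>0$, so that $\sum_oy_o=\Omega:=KF(\infty)$. Write $\psi(z_o)=Q(y_o)$. The function $Q$ is strictly increasing, has continuous derivative $Q'=\psi'^2/\psi$ for $y>0$, and extends continuously with $Q(0)=0$. The map $y\mapsto\theta$ is injective on the closed simplex $\{y\ge0:\sum_oy_o=\Omega\}$, because two points with the same image are ordered coordinate-wise. So $Z$ is a continuous function of $\theta$ on the compact image of this map.

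Suppose $Z$ is constant on the facet $y_*=0$. Differentiating $Q(\Omega-(K-2)t)+(K-2)Q(t)$ in $t$ gives
$$Q'(y)=Q'\Big(\frac{\Omega-y}{K-2}\Big)\qquad\text{for }0<y<\Omega.$$
The map on the right is a contraction with an interior fixed point, so $Q'$ is constant on $(0,\Omega)$. Then $\sqrt\psi$ is affine on the corresponding logits and $\theta=y/\Omega$. Since $\dot y_o=-\theta_or_o$, we are in alternative (a).

Otherwise the image contains points $p,q$ with $p_*=q_*=0$ and $Z(p)<Z(q)$. Choose $Z(p)/Z(q)<\rho'<\rho<1$ and
$$B=-x+\delta\|\theta-q\|_2^2.$$
Let $t^*$ be the first time after $\tau$ at which $\bar b=\rho'\bar a$. On $[\tau,t^*]$, \eqref{eq:diff} gives
$$v_o-v_*=(\rho+O(\delta^2))\bar a-(1+O(\delta))\bar b\ge c\bar a\qquad(o\ne*).$$
By \eqref{eq:gap} we have $x=O(\delta^4)$, and so $B\ge-\delta$, throughout this interval. It thus suffices to show that $b(t^*)>\kappa a(\tau)$ if $t^*$ is finite.

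Apply \eqref{eq:regret} at time $t^*$ with comparator $q$. By convexity of $A$ and $B$, and since $A\ge0$, $A(q)\le2\delta^2$, and $B(q)=0$,
$$\delta\int\|\theta-q\|_2^2\,d\bar b\le\bar R+2\delta^2\bar a+\int x\,d\bar b=O(\delta^2)\,\bar b.$$
So $\|\theta-q\|_2^2$ has mean $O(\delta)$ with respect to $d\bar b$. By continuity of $Z$, as $\delta\to0$,
$$b(t^*)=\int Z\,d\bar b\ge(Z(q)-o(1))\,\rho'\bar a(\tau).$$
On the other hand, \eqref{eq:settled} gives $a(\tau)\le s_1+(Z(p)+o(1))\bar a(\tau)$. Hence (A3) holds with any fixed $\kappa\in(1,\rho'Z(q)/Z(p))$.

\paragraph{Case 2: $F$ is unbounded.} Divide the operations other than $*$ into a pair $\{l,l'\}$, a pair $J$, and a set $S$ of size $K-5\ge5$ that contains operation $1$. Let $p$ put mass $0.95$ on operation $1$, none on $J\cup\{*\}$, and equal masses on the rest. Take $\rho=0.9$ and
$$B=-x+\delta\sum_{o\in S}\theta_o+7\sum_{o\in J}\theta_o.$$
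By symmetry, $v_l=v_{l'}$ at all times. We show that $Z$ is nearly twice as large during recovery as it was before $\tau$.

\emph{Before $\tau$.} Let $d=\bar a(\tau)$. From $\dot v_o=-r_o/Z$ we get $v_*\ge-d$, and $v_o\ge-4\delta^2d$ for $o\ne*$. Once $\bar a\ge\bar a_1$, every $o\in S\cup\{l,l'\}$ has $\theta_o\ge c$ by \eqref{eq:settled}, and this implies $v_o\ge-C$. Indeed, if $H'(-\infty)=0$ we use $H'(v_o)=\theta_oZ\ge c\psi(0)$. If $H'(-\infty)>0$, then $Z\ge H'(-\infty)/x\ge c\delta^{-4}$, and so $v_o\ge0$. Now \eqref{eq:conserve} gives
$$H(v_1)\le D:=F(d)+2F(4\delta^2d)+C.$$
Let $Z_D=H'(H^{-1}(D))$. Since $\theta_1\ge0.9$, we have $Z\le Z_D/0.9$, and therefore
\begin{equation}\label{eq:push}
a(\tau)\le s_1+dZ_D/0.9.
\end{equation}

\emph{After $\tau$.} Let $t^*$ be the first time after $\tau$ at which $\bar b=0.85\bar a$. On $[\tau,t^*]$ we have $v_l-v_*\ge0.04\bar a$ by \eqref{eq:diff}, so $x=O(\delta^4)$ and $B\ge-\delta$ by \eqref{eq:gap}. Suppose $t^*$ is finite and let $d^*=\bar a(t^*)\ge d$. Consider a time in $[\tau,t^*]$ at which $\bar b\ge0.17d^*$, and hence $\bar a\ge0.2d^*$. Since $v_l\le\bar R\le2\delta^4d^*$, \eqref{eq:diff} gives $v_*\le0$ and
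$$v_o\le-1.19d^*+O(\delta^2d^*)\le-d\quad(o\in J),\qquad v_o\le-0.17\delta d^*+O(\delta^2d^*)\le-4\delta^2d\quad(o\in S).$$
By \eqref{eq:conserve},
$$2H(v_l)\ge2F(d)+5F(4\delta^2d)\ge2D,$$
where the last step holds because $\delta^2d\ge\delta^{-2}$ and $F$ is unbounded. So $Z\ge2Z_D$ while $\bar b$ runs from $0.17d^*$ to $0.85d^*$. With \eqref{eq:push},
$$b(t^*)\ge1.36\,dZ_D\ge1.224(1-\delta)\,a(\tau).$$
Hence (A3) holds with $\kappa=1.2$.\qed

\medskip
The argument for \eqref{eq:settled} applies to any convex function with bounded gradient in place of $A$. This shows that every moderate link is polynomial when $E=1$.

\section{Preconditioners}\label{app:precond}

\subsection{Preliminaries}

The matrices $P$ are bounded, since $\nabla^2\phi\succeq cI$. Define the \emph{depth} $D(x)=\int_x^1dy/\omega(y)$. It is convex and decreasing, and $D(x)\le C/x$. A step of size $\eta$ with gradient $g$, where $\|g\|_2\le1$, changes $x_i$ by $-\eta\,\omega(x_i)\langle V_i,g\rangle$. For small $\eta_0$ it therefore changes $x_i$ and $\omega(x_i)$ by a factor of at most two. Writing $\Delta$ for the change in one step, convexity of $D$ and the Lipschitz property of $\omega$ give
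\begin{equation}\label{eq:depth}
\eta\langle V_i,g\rangle\le\Delta D(x_i)\le\eta\langle V_i,g\rangle+C\eta^2\|g\|_2^2.
\end{equation}
Let $U\subset\X$ be compact and disjoint from all facets other than $F_i$. For interior points $\theta\in U$ and all $p\in F_i$, comparability gives
\begin{equation}\label{eq:local}
(\theta-p)^\top P^{-1}(\theta-p)\le C\Big(\frac{x_i^2}{\omega(x_i)}+1\Big)\le C.
\end{equation}
Similarly $\n_i^\top P^{-1}\n_i\le C/\omega(x_i)$, so $\chi_i\ge c>0$ on $U$ by Cauchy--Schwarz. These constants depend on $U$.

\subsection{Proof of Theorem~\ref{thm:precond}(a)}

Let $\bar\chi_i>0$ be the value of $\chi_i$ on $F_i$. For $u\in\X$ define the Lipschitz vector field
$$Y_u(\theta)=\sum_i\frac{x_i(u)}{\bar\chi_i}V_i(\theta)-(u-\theta).$$
We first show that $Y_u$ is tangent to every facet. Symmetry of $P$ gives $\omega(x_i)\langle\n_j,V_i\rangle=\omega(x_j)\langle\n_i,V_j\rangle$. So $\langle\n_j,V_i\rangle=0$ on $F_j$ for $i\ne j$, and hence $\langle\n_j,Y_u\rangle=x_j(u)-x_j(u)=0$ on $F_j$.

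When $\theta$ is written as a convex combination of vertices, those outside $F_j$ have total weight $O(x_j)$. So $\theta$ is within $O(x_j)$ of $F_j$, and $|\langle\n_j,Y_u\rangle|\le Cx_j$ on $\X$. It follows that
$$Y_u^\top P^{-1}Y_u\le C\sum_j\frac{x_j^2}{\omega(x_j)}\le C,\qquad\text{and so}\qquad|\langle g,Y_u\rangle|\le C\sqrt{g^\top Pg}.$$

Now let $\theta^*\in\X^E$ minimize $f$. Write $g_e=\nabla_ef(\theta)$ and define
$$\Psi=\sum_e\sum_i\frac{x_i(\theta_e^*)}{\bar\chi_i}D(x_i(\theta_e)),\qquad\Gamma=\sum_eg_e^\top P(\theta_e)g_e.$$
By \eqref{eq:depth}, convexity of $f$, and Cauchy--Schwarz over the edges,
$$\Delta\Psi\le\eta\sum_e\langle g_e,\theta_e^*-\theta_e+Y_{\theta_e^*}(\theta_e)\rangle+C\eta^2\le-\eta(f-\min f)+C\eta\sqrt{E\Gamma}+C\eta^2.$$
For $\eta\le c/L$, smoothness gives $\Delta f\le-\eta\Gamma/2$. So $f$ is nonincreasing and $\eta\sum_t\Gamma_t\le C$, since the range of $f$ is at most the diameter of $\X$. Also $\Psi$ starts within $CE$ of its infimum. Summing over $T$ steps and applying Cauchy--Schwarz over time,
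$$f(\theta(T))-\min f\le C\Big(\frac E{\eta T}+\sqrt{\frac E{\eta T}}+\eta\Big).$$
The stated choices of $\eta$ and $T$ make this at most $\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:precond}(b)}

Suppose $\chi_1$ is not constant on $F_1$, and drop the index from $x_1,\n_1,V_1,\chi_1$. We construct amplifiers with $h_t=\eta_t$, linear gain, and $s_0=\delta^{-6}$. The result then follows from Theorem~\ref{thm:amp}(b).

The relative interior of $F_1$ is connected and dense in $F_1$, so it contains a point $\bar p$ at which $\chi|_{F_1}$ is not locally constant. Let $U$ be the intersection of $\X$ with a closed ball of radius $r_0$ around $\bar p$ that misses the other facets. Choose $p,q\in F_1$ within $r_0/4$ of $\bar p$, with $\chi(p)>\chi(q)$ and with $\|p-q\|_2$ small in terms of $U$ and $P$. Fix $\rho<1<\kappa$ with $\rho\chi(p)>\kappa\chi(q)$. Let $\epsilon_0>0$ be such that $x_i\ge2\epsilon_0$ on $U\cup\{\theta^0\}$ for all $i\ne1$. Define
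$$A=\rho x+\delta^2\|\theta-p\|_2^2+\Lambda\sum_{i\ne1}(2\epsilon_0-x_i)_+^2,\qquad B=-x+\delta\|\theta-q\|_2^2,$$
where the constant $\Lambda$ satisfies $\Lambda\epsilon_0^2>A(\theta^0)$. The last term of $A$ vanishes on $U\cup\{\theta^0\}$. Property (A1) holds with $u=\theta^0$, and the first half of (A2) holds because $\|\theta-\theta^0\|_2\le Ca$.

\emph{While $\beta=0$.} Smoothness gives $\Delta A\le-\frac12\eta\alpha\nabla A^\top P\nabla A$. So $A\le A(\theta^0)$, which forces $x_i\ge\epsilon_0$ for $i\ne1$. By convexity and \eqref{eq:local},
$$A\le\langle\nabla A,\theta-p\rangle\le C\sqrt{\nabla A^\top P\nabla A}.$$
Thus $\Delta A\le-c\eta\alpha A^2$, and so $A\le C/a$. Once $a\ge\delta^{-5}$ we have $A\le\delta^4$, and hence $x\le\delta^3$ and $\|\theta-p\|_2\le\delta$. This proves (A2). At such times $\langle V,\nabla A\rangle=\rho\chi(p)+O(\delta)$, and at earlier times it is bounded. So \eqref{eq:depth} shows that at the time $\tau$ of (A3),
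\begin{equation}\label{eq:debt}
D(x)\ge(\rho\chi(p)-O(\delta))\,s.
\end{equation}

\emph{After $\tau$.} We show by induction on time that $x\le\delta^3$ and $\|\theta-q\|_2\le r_0/2$ as long as $b\le\kappa s$. Since $B\ge-x$, this gives (A3). Let $N=\|\theta-q\|_2^2$ and $k=\delta^2\alpha+\delta\beta$. Under the induction hypothesis $\theta\in U$, so the input is
$$g=2k(\theta-q)+2\delta^2\alpha(q-p)+(\rho\alpha-\beta)\n.$$
We have $\|P\n\|_2\le Cx\le C\delta^3$ and $\delta^2(\alpha+\beta)\le k$, and so $\|Pg\|_2\le Ck$. By Cauchy--Schwarz and \eqref{eq:local}, $(\theta-q)^\top P(\theta-q)\ge cN^2$. Therefore
\begin{equation}\label{eq:steer}
\Delta N\le-c\eta kN^2+C\eta\big(\delta^2\alpha\|p-q\|_2+\delta k\big),
\end{equation}
with constants that do not depend on $p$ or $q$. In particular, $N$ can increase only when $N^2\le C(\|p-q\|_2+\delta)$, and then by at most $O(\delta)$. At time $\tau$ we have $\sqrt N\le\|p-q\|_2+\delta$. As $\|p-q\|_2$ and $\delta$ are small, the bound $\sqrt N\le r_0/2$ is preserved.

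Let $a'$ be the $A$-dose received since $\tau$. Summing \eqref{eq:steer} from $\tau$ gives $\sum\eta\beta N^2\le C/\delta+C\delta(a'+b)$. Since $\chi$ is Lipschitz and $\sqrt N\le\delta^{1/4}+\delta^{-3/4}N^2$,
$$\sum\eta\beta\chi(\theta)\le\chi(q)\,b+O(\delta^{1/4})(a'+b)+O(\delta^{-2}).$$
By \eqref{eq:depth}, $\Delta D(x)\ge\eta((\rho\alpha-\beta)\chi(\theta)-Ck)$. We sum this from $\tau$ and add \eqref{eq:debt}. The net coefficient of $a'$ is positive because $\chi\ge c$ on $U$, so
$$D(x)\ge(\rho\chi(p)-O(\delta))\,s-(\chi(q)+O(\delta^{1/4}))\,b-O(\delta^{-2}).$$
For $b\le\kappa s$ the right side is at least $cs\ge c\delta^{-6}$. Hence $x\le C\delta^6\le\delta^3$, which completes the induction.\qed

\section{The Softmax}\label{app:softmax}

\subsection{Preliminaries}

We first rewrite \eqref{eq:adam} as a small perturbation of gradient descent. Fix a small $\xi>0$ with $(1-17\xi)(K-1)>\kappa$, and let
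$$c_0=\frac\xi2\min\Big\{1,\ \eA,\ \frac{(1-\nu)\eA}{\bar\eta}\Big\}.$$
We study the optimizer that multiplies its input by $c_0$ and then applies \eqref{eq:adam}. If it stalls on $f$, then \eqref{eq:adam} stalls on $c_0f$. Let $r$ refer to the unscaled input, so that $|r_o|\le2$.

\begin{Clm}\label{clm:virtual}
There are weights $h_t\in(0,\xi]$, independent of the input, with the following property. For every run there are numbers $k_{t,o}\in[1-\xi,1]$ such that the sequence
$$y_0=0,\qquad y_{t+1,o}=y_{t,o}-h_tk_{t,o}\,\theta_o(t)\,r_o(t)$$
satisfies $\|y_t-z_t\|_\infty\le\xi$ for all $t$.
\end{Clm}

\begin{proof}
The gradient from step $t$ contributes to the update of $z_o$ at each step $t'\ge t$ the amount
$$-\frac{c_0\eta_{t'}}{\eA}(1-\nu)\nu^{t'-t}\cdot\frac{\eA}{\eA+\sqrt{v_{t',o}}}\cdot\theta_o(t)r_o(t).$$
The middle factor lies in $[1-\xi,1]$, since $\sqrt{v_{t',o}}\le2c_0$. Let $h_t$ be the sum of the first factor's absolute value over $t'\ge t$, and let $k_{t,o}$ be the corresponding weighted average of the middle factor. Then $y_t-z_t$ is the sum of the contributions that gradients before $t$ make at steps $t$ and later. Its entries are at most $2c_0\bar\eta/((1-\nu)\eA)\le\xi$ in absolute value.
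\end{proof}

Let $u_o=e^{-y_o}$ and $Z=\sum_oe^{z_o}$. Since $\theta_ou_o=e^{z_o-y_o}/Z$ and $\xi$ is small, in each step
\begin{equation}\label{eq:u}
\Delta u_o=k'_o\,h\,r_o/Z\qquad\text{for some }k'_o\in[\tfrac12,2].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:softmax}}

We construct amplifiers with gain $s^\kappa$ and polynomial threshold. Since $\kappa<K-1$ is arbitrary, Theorem~\ref{thm:amp}(c) then gives the result.

Divide the operations into $*$, operation $1$, and a set $J$ of size $K-2$. Write $x=\theta_*$ and $j=\sum_{o\in J}\theta_o$, and take
$$A=x/2,\qquad B=-x+\delta j.$$
Property (A1) holds at the vertex $*$. The operations in $J$ have identical histories, and we use the subscript $J$ for their common values. The disadvantages are
$$r_*=(1-x)\Big(\frac\alpha2-\beta\Big)-\delta j\beta,\qquad r_1=-x\Big(\frac\alpha2-\beta\Big)-\delta j\beta,\qquad r_J=r_1+\delta\beta.$$
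We will use three sums over all past steps:
$$S_1=\sum h\alpha\,x(1-x)/2,\qquad S_2=\sum h\beta x,\qquad S_3=\sum h\beta\,\delta j(1-j).$$

\emph{While $\beta=0$.} Here $z_1=z_J$, the coordinate $y_*$ is nonincreasing, and $y_1$ is nondecreasing. With $w=y_1-y_*\ge0$ we have
$$e^{-w-2\xi}/K\le x\le\min\{1/2,e^{-w}\}.$$
Since $w\le a$, the first half of (A2) holds. Also $\Delta w\ge(1-\xi)h\alpha x/4$, so $\Delta e^w\ge h\alpha/(8K)$ and $e^w\ge a/(8K)$. Hence $x\le8K/a$, which together with $B\le\delta$ gives the second half of (A2).

Let $U$ be the value of $u_*$ at the time $\tau$ of (A3). At that time $\log U\ge(1-\xi)S_1$ and $y_1\le S_1/(K-1)$. So the lower bound on $e^w$ gives
\begin{equation}\label{eq:U}
U\ge\big(s/(8K)\big)^{(1-\xi)(K-1)/K}.
\end{equation}
We take $s_0=\delta^{-C}$ with $C$ large, so that $\delta U$ is large.

\emph{Operation $*$ stays small.} Let $\bar b=\sum h\beta/Z$ and consider the times $t\ge\tau$ with $\bar b\le U/16$. We claim that at these times
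\begin{equation}\label{eq:small}
u_*\ge3U/4,\qquad u_1\le3/2,\qquad x\le4/U.
\end{equation}
The first bound follows from \eqref{eq:u} and $r_*\ge-2\beta$. The other two follow together by induction. We have $u_1\le1$ at time $\tau$ and $r_1\le x\beta$, so $u_1\le1+8\bar b/U\le3/2$. Then $x\le e^{2\xi}u_1/u_*\le4/U$. In particular $B\ge-\delta$ at these times. It remains to show that $\bar b$ cannot exceed $U/16$ while $b\le s^\kappa$.

\emph{The operations in $J$ sink.} By \eqref{eq:u}, and since $x\le4/U\le\delta/32$,
$$\Delta(u_J-4u_1)\ge\frac hZ\Big[\frac{\delta(1-j)\beta}2-x\alpha+\big(x\alpha+2\delta j\beta-8x\beta\big)\Big]\ge\frac hZ\cdot\frac{\delta\beta}4.$$
So $u_J\ge\delta\bar b/4-4$. In the window $U/32\le\bar b\le U/16$ this gives $u_J\ge\delta U/256\ge1$.

\emph{The normalizer is large.} Fix a time in this window and let $\Lambda=\log u_*+(K-2)\log u_J$. Both terms are nonnegative. Since $\sum_o\theta_or_o=0$, Claim~\ref{clm:virtual} gives
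$$\Big|\sum_oy_o\Big|\le\xi\sum h\sum_o\theta_o|r_o|\le2\xi(S_1+S_2+S_3).$$
We have $S_2\le1$, because $x\le e^\xi/(Zu_*)$ and by \eqref{eq:small}. Summing the updates of $y_*$ and of the coordinates in $J$, and using $j\le1-x$,
$$\log u_*\ge(1-\xi)S_1-2S_2,\qquad(K-2)\log u_J\ge(1-\xi)S_3-S_1.$$
Hence $S_1\le2\Lambda+4$ and $S_3\le6\Lambda+8$. It follows that
$$y_1=\Lambda+\sum_oy_o\ge(1-16\xi)\Lambda-1,\qquad\text{and so}\qquad Z\ge e^{y_1-\xi}\ge c(\delta U)^{(1-16\xi)(K-1)}.$$

By \eqref{eq:small} we have $Z\ge1/2$ whenever $\bar b\le U/16$, so $\bar b$ grows by at most $1$ per step. To exceed $U/16$, it must therefore gain at least $U/32-1$ from steps that begin in the window. By \eqref{eq:U}, this requires a dose
$$b\ge c\,U(\delta U)^{(1-16\xi)(K-1)}\ge c\,\delta^Ks^{(1-17\xi)(K-1)}.$$
For $s\ge s_0=\delta^{-C}$ with $C$ large, the right side exceeds $s^\kappa$. This proves (A3).\qed

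\end{document}
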